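# TWO ROUNDS ARE THE WORST CASE: THE EXACT COST OF REVISION IN RISK CONTROL FOR ITERATIVE REASONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An iterative predictor can overturn a correct answer, so its wrong-action loss need not be monotone in the stopping threshold, and one binomial test no longer certifies all thresholds at once. The risk curve is known not to reveal how badly monotonicity fails. We determine what the failure costs. Let $K$ be the expected number of times an instance's loss rises with the threshold, let $\beta$ be the budget, and suppose $K\le1-\beta$. Consider the worst-case probability that some over-budget threshold shows at most $k$ wrong actions on $m$ calibration instances. It equals the probability that a window of length $\beta$, slid a distance $K$ over $m$ uniform points, somewhere holds at most $k$ of them. This identity holds at every sample size, involves neither the horizon nor a grid, and needs only two rounds. It gives a calibration procedure that assumes only i.i.d. sampling. The procedure's safety margin is that of about $1+K/\beta$ separate tests, and no method of selecting a threshold improves on its leading constant. Finally, trajectories are needed: every valid procedure that reads only the empirical risk curve requires a margin larger by a factor of order $\sqrt{\log m}$, even as $K\to0$.

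## 1 INTRODUCTION

A system that reasons over several rounds, by debate or self-revision, has to be told when it may act. The usual instruction is a threshold: act at the first round whose score reaches $\lambda$, and escalate if none does. An operator with $m$ labelled trajectories and a budget $\beta$ on wrong actions wants the most lenient threshold that the data can certify.

With one round this problem has an exact solution. The sets of instances that are wrong at different thresholds are nested, so they can be represented as intervals $(0,r]$ of one uniform variable. A single binomial tail then covers every threshold (Wilks, 1941; Vovk, 2013).

Anonymous (2026) showed that revision destroys this nesting, because a cautious threshold may wait until a correct answer has been overturned. They also showed that populations with identical risk curves can have no such instances or only such instances. They therefore calibrate by Learn-then-Test (Angelopoulos et al., 2025). Its fixed-sequence form stops at the first threshold it cannot certify, and misses any safe threshold behind it. Its Bonferroni form reaches those thresholds but pays for every grid point, however rarely answers change.

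Two questions remain. How much does the hidden coupling between rounds cost in certification? And does a calibrator that ignores it lose anything? We answer both, starting from a replacement for the nested intervals: an interval whose two ends both move.

**Contributions.** **(i) Comparison.** A sliding window over uniform points dominates the calibration counts of an iterative predictor, for all boundaries at once (Theorem 1). **(ii) Exact error.** The worst-case probability of certifying an unsafe threshold is a scan probability (Theorem 2), with an explicit formula when $K\le\min\{\beta,1-\beta\}$ (Proposition 3). **(iii) Optimal certification.** A procedure that estimates $K$ certifies all real thresholds simultaneously (Theorem 4), with a minimax optimal margin (Theorem 5). **(iv) Separation.** No procedure based on the empirical curve can match it (Theorem 6).

## 2 STOPPING RULES AND THEIR BREAK MASS

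**Policies.** A *trajectory* is a sequence $(S_t,E_t)_{t\le T}$ of real scores and error indicators. The horizon $T$ is finite but may vary between instances without bound. A *population* is a law on trajectories. With $\tau(\lambda)=\min\{t\le T:S_t\ge\lambda\}$ and $\min\emptyset=T+1$, the loss, risk and automation rate are

$$L(\lambda)=\mathbf 1[\tau(\lambda)\le T,\ E_{\tau(\lambda)}=1],\qquad R(\lambda)=\mathbb E L(\lambda),\qquad A(\lambda)=\Pr(\tau(\lambda)\le T).$$

We call $\lambda$ *unsafe* if $R(\lambda)>\beta$, where $0<\beta<1$.

**Assumption 1 (i.i.d. sampling).** *The score is fixed in advance, and the $m$ calibration trajectories are independent draws from the population.*

Write $W(\lambda)=\sum_{i\le m}L_i(\lambda)$ for the wrong-action count. A *procedure* maps the sample, possibly at random, to a threshold rule. We allow strict thresholds and $\lambda=\pm\infty$, so deferring everything is a threshold rule. A procedure is *valid* if, on every population, its rule has risk above $\beta$ with probability at most $\gamma$.

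**Breaks.** The path $L(\cdot)$ is a left-continuous step function that vanishes for large $\lambda$. A *break* is a point $x$ with $L(x)=0$ and $L(x+)=1$. It occurs when a round that sets a score record is correct and the next such round is wrong. Let $N\le T/2$ count an instance's breaks, and define the *break profile* and *break mass* by

$$b(\lambda)=\mathbb E\,\#\{\text{breaks in }[\lambda,\infty)\},\qquad K=\mathbb EN.$$

For $\lambda<\lambda'$, the right-to-wrong term in the risk decomposition of Anonymous (2026) satisfies

$$B(\lambda,\lambda'):=\Pr\big(L(\lambda)=0,\ L(\lambda')=1\big)\le b(\lambda)-b(\lambda').\tag{1}$$

By monotone convergence, $b(\lambda)$ is the supremum, over finite grids in $[\lambda,\infty)$, of the sum of $B$ over adjacent pairs. The loss is almost surely non-increasing exactly when $K=0$.

Any binary loss on a finite ordered grid is the loss of a trajectory with $S_t=t$. The results below therefore apply to one-parameter calibration generally.

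## 3 HOW REVISION MOVES THE CALIBRATION COUNTS

Lower the threshold from $+\infty$. Instances enter the wrong set and, at each break, leave it. The curves $R$ and $b$ say how much mass has entered and left. They do not say which instances leave or how often one returns. The worst arrangement turns out to be first in, first out, with no returns.

Let $U_1,\dots,U_m$ be independent uniforms on $(0,1]$, and put

$$W^\star(\lambda)=\#\{i:\ b(\lambda)<U_i\le b(\lambda)+R(\lambda)\}.$$

**Theorem 1 (Sliding-window comparison).** *Suppose $K+\Pr(E_1=1)\le1$. For every function $c:\mathbb R\to\mathbb R$,*

$$\Pr\big(\exists\lambda:\ W(\lambda)\le c(\lambda)\big)\ \le\ \Pr\big(\exists\lambda:\ W^\star(\lambda)\le c(\lambda)\big),\tag{2}$$

*and likewise with $\ge c(\lambda)$ in both events. There is a two-round population with the same $R$ and $b$ whose count process has the law of $W^\star$. It attains equality for every $c$.*

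All proofs are in Appendix A. As a function of one instance's set of wrong thresholds, the crossing indicator is submodular. Its mean can then be bounded using only the probabilities of staying wrong over runs of consecutive thresholds, and the window minimises all of those together.

When $K=0$ the window is $(0,R(\lambda)]$, the classical representation. In general, any simultaneous one-sided bound for uniform counts in intervals transfers to the risk curve. For example, $\sup_\lambda(R(\lambda)-W(\lambda)/m)$ is stochastically at most Kuiper's (1960) statistic.

The hypothesis of Theorem 1 makes the windows fit in the unit interval. Certification needs only windows of length $\beta$. For $0\le K\le1-\beta$ define

$$\mathrm{Scan}(k;\beta,K)=\Pr\Big(\min_{0\le s\le K}\#\{i:\ s<U_i\le s+\beta\}\le k\Big).\tag{3}$$

For larger $K$ set $\mathrm{Scan}(k;\beta,K)=\lceil K/(1-\beta)\rceil\,\mathrm{Scan}(k;\beta,1-\beta)$. This function is non-decreasing in $k$ and in $K$.

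**Theorem 2 (Exact worst-case error).** *Every population with break mass at most $K$ satisfies*

$$\Pr\big(\exists\lambda:\ R(\lambda)\ge\beta,\ W(\lambda)\le k\big)\le\mathrm{Scan}(k;\beta,K).\tag{4}$$

*If $K\le1-\beta$, then for every $m$ and $k$,*

$$\sup\ \Pr\big(\exists\lambda:\ R(\lambda)>\beta,\ W(\lambda)\le k\big)=\mathrm{Scan}(k;\beta,K),\tag{5}$$

*where the supremum is over those populations. It is unchanged if they must have two rounds and a non-increasing risk curve.*

So for a known bound $K\le1-\beta$, the largest $k$ with $\mathrm{Scan}(k;\beta,K)\le\gamma$ is the largest common cutoff that certifies all thresholds simultaneously. At $K=0$ this is the exact binomial test. Extra rounds affect the worst case only by adding break mass, and knowing that the risk curve is monotone does not improve it.

**Proposition 3 (Evaluating the scan).** *Let $W_{\min}$ be the minimum in (3). In (i) and (ii), suppose $K\le\min\{\beta,1-\beta\}$.*

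(i) *$W_{\min}$ has the law of $J+Y$. Here $(J,n,m-J-n)$ is multinomial with probabilities $(\beta-K,\,2K,\,1-\beta-K)$, and*

$$\Pr(Y=y\mid J,n)=2^{-n}\binom{n+1}{y}\frac{(n+1-2y)^2}{n+1},\qquad0\le y\le n/2.$$

(ii) *Put $\omega=K/(2\beta(1-\beta))$. As $m\to\infty$,*

$$\frac{m\beta-W_{\min}}{\sqrt{m\beta(1-\beta)}}\ \Rightarrow\ \sqrt{1-\omega}\,Z+\sqrt\omega\,\chi_3,$$

*where $Z$ is standard normal and $\chi_3$ is an independent chi variable with three degrees of freedom.*

(iii) *For $\beta\le1/2$, any $K,z\ge0$, and $k\le m\beta-z\sqrt{m\beta(1-\beta)}$,*

$$\mathrm{Scan}(k;\beta,K)\le8(1+K/\beta)(1+2z^2)e^{-z^2/2}.$$

**How large is the correction?** On MMLU-Pro, Anonymous (2026, Tables 12 and 22) report a summed break mass of $0.014$ and a budget of $0.080$. Treat these as population values. At $\gamma=0.1$, the limit in (ii) asks for a count about $1.74$ standard deviations below $m\beta$. A single test asks for $1.28$, and Bonferroni over 100 candidates for $3.09$. In this approximation the scan reaches Bonferroni's margin with about a third of the data.

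## 4 CALIBRATION WITH UNKNOWN BREAK MASS

### 4.1 The scan test

Each labelled trajectory reveals its break count $N_i$. Without a bound on the horizon, however, $K$ has no useful upper confidence bound, since rare instances may break arbitrarily often. We charge such instances to the budget and estimate the break mass of the rest.

**Algorithm 1** (Scan test). *Input:* $\beta$, $\gamma$, a level $\delta\in(0,\gamma)$, and the calibration trajectories.

1. **Count.** Let $\bar N$ and $N_{\max}$ be the mean and maximum of $N_1,\dots,N_m$.
2. **Adjust.** With $\ell=\log(2/\delta)$ and $v=\ell N_{\max}/(2m)$, set
$$\hat K=\big(\sqrt{\bar N+v}+\sqrt v\big)^2,\qquad\beta_0=\beta-\ell/m.$$
3. **Certify.** Let $\hat\Lambda=\{\lambda\in\mathbb R:\mathrm{Scan}(W(\lambda);\beta_0,\hat K)\le\gamma-\delta\}$, or $\hat\Lambda=\emptyset$ if $\beta_0\le0$.
4. **Deploy.** Act at the first round with $S_t>\inf\hat\Lambda$. If $\hat\Lambda$ is empty, defer everything.

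**Theorem 4 (Simultaneous validity at any horizon).** *Under Assumption 1, with probability at least $1-\gamma$, every threshold in $\hat\Lambda$ and the deployed rule have risk at most $\beta$. The deployed rule has automation at least $A(\lambda)$ for every $\lambda\in\hat\Lambda$.*

No grid is used, so no data have to be set aside to place one.

### 4.2 The margin is optimal

Fix $K$. Say that a procedure *reaches* a risk level $r$ if the following holds for every population with break mass at most $K$ and every $\lambda$ with $R(\lambda)\le r$. With probability at least $1/2$, it returns a rule with risk at most $\beta$ and automation at least $A(\lambda)$. The *margin* $\beta-r$ is the part of the budget lost to certification.

**Theorem 5 (Minimax margin).** *Let $0<r<\beta\le1/2$, $\gamma\le1/4$, and*

$$H=\log\frac{1+K/\beta}{\gamma}.$$

(i) *Algorithm 1 with $\delta=\gamma/2$, which is not told $K$, reaches $r$ whenever*

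$$\beta-r\ \ge\ \big(\sqrt{2H}+7\big)\sqrt{\frac{\beta(1-\beta)}m}+\frac{\log(4/\gamma)}m.$$

(ii) *If a procedure reaches $r$ and is valid, even if only on populations with break mass at most $K$, then*

$$\beta-r\ \ge\ \big(\sqrt{2H}-2\big)\sqrt{\frac{r(1-r)}m}.$$

When $H\to\infty$ and $H=o(m\beta)$, the optimal margin is therefore $(1+o(1))\sqrt{2H\beta(1-\beta)/m}$. On this logarithmic scale the effective number of thresholds is $1+K/\beta$. Part (ii) covers every way of choosing a threshold, including sample splitting and learned testing orders.

## 5 THE EMPIRICAL CURVE IS NOT ENOUGH

Anonymous (2026) note that their non-identifiability theorem does not force a worse choice of threshold, since the exact risk curve already says which thresholds are safe. With an estimated curve the coupling matters, because it determines how deep a dip noise can produce.

Call a procedure *curve-based* if it uses the calibration labels only through $W(\cdot)$ and the total number of errors in each round. It may use all the scores. Fixed-sequence, Bonferroni and Holm versions of Learn-then-Test are curve-based, as is every other function of the binomial $p$-values.

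**Theorem 6 (Trajectories are necessary).** *Fix $\beta\le1/2$ and $0<\delta<\gamma<1$. For every sequence of valid curve-based procedures there are populations $P_m$, for all large $m$, such that:*

(a) *the break mass of $P_m$ tends to zero;*

(b) *some threshold has automation $1$ and risk at most $\beta-\sqrt{\beta(1-\beta)\log m/(3m)}$;*

(c) *the curve-based procedure defers everything with probability at least $1-\gamma-o(1)$;*

(d) *Algorithm 1 returns a safe rule with automation $1$ with probability at least $1-\gamma-o(1)$.*

The proof builds a population with few breaks whose true risk varies between rounds. Its empirical curve looks like the noise of a population with many breaks in which every round is unsafe. A valid curve-based procedure must refuse both, while the break counts tell them apart. By Theorem 5, a margin of order $m^{-1/2}$ suffices here, so the loss is a factor of order at least $\sqrt{\log m}$.

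The construction ties scores across instances, as a finite grid does. Procedures that see separate curves from two labelled splits receive information about the coupling and are not covered.

## 6 RELATED WORK

The setting and the term $B$ come from Anonymous (2026), and the testing view of calibration from Bates et al. (2021) and Angelopoulos et al. (2025). Extensions of conformal risk control (Angelopoulos et al., 2024) to non-monotone losses target expected risk. They use stability (Angelopoulos, 2026; Prinster et al., 2026) or a correction of order $\sqrt{\log M/m}$ for $M$ grid points (Aldirawi et al., 2026). The matching lower bound in the last work concerns one selector. Nguyen et al. (2024) give uniform bounds for monotone and nearly monotone losses. Wu & Rus (2026) find the cost of certifying one frozen policy and show that complete episodes help when it is randomised. Our question is the cost of choosing among thresholds.

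The closest mathematical precursor is Huffer (1987). He showed that constant service times are extremal for supermodular functionals of the $M/G/\infty$ queue. Theorem 1 extends that principle to a fixed sample of arbitrary binary paths, with no stationarity, no independence between entry time and duration, and any number of returns. Appendix B credits the other tools.

## 7 CONCLUSION

Revision replaces the binomial law of threshold calibration by a scan law, in which the window has the length of the budget and travels a distance equal to the break mass. The break mass can be estimated from labelled trajectories, it determines the optimal margin, and a calibrator that sees only aggregate counts can lose all automation without it. **Limitations.** For $K>1-\beta$ we have an upper bound and the optimal leading constant, but no exact formula. The optimality is worst-case: on a steadily decreasing risk curve the fixed sequence needs a smaller margin, and one may split $\gamma$ between the two tests. The guarantees do not cover distribution shift or subgroups, and we report no new experiments.

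## REFERENCES

T. Aldirawi, Y. Li, and W. Guo. Conformal risk control under non-monotone losses: Theory and finite-sample guarantees. arXiv:2604.01502, 2026.

A. N. Angelopoulos. Conformal risk control for non-monotonic losses. arXiv:2602.20151, 2026.

A. N. Angelopoulos, S. Bates, A. Fisch, L. Lei, and T. Schuster. Conformal risk control. *ICLR*, 2024.

A. N. Angelopoulos, S. Bates, E. J. Candès, M. I. Jordan, and L. Lei. Learn then test: Calibrating predictive algorithms to achieve risk control. *Annals of Applied Statistics*, 19, 2025.

Anonymous. When more caution can make LLMs less safe: Risk control for iterative reasoning. Submitted to ICLR 2027, 2026.

M.-F. Balcan, D. DeBlasio, T. Dick, C. Kingsford, T. Sandholm, and E. Vitercik. How much data is sufficient to learn high-performing algorithms? *STOC*, 2021.

S. Bates, A. Angelopoulos, L. Lei, J. Malik, and M. Jordan. Distribution-free, risk-controlling prediction sets. *Journal of the ACM*, 68, 2021.

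L. H. Y. Chen, L. Goldstein, and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

B. Efron. The length heuristic for simultaneous hypothesis tests. *Biometrika*, 84, 1997.

F. W. Huffer. Inequalities for the M/G/∞ queue and related shot noise processes. *Journal of Applied Probability*, 24, 1987.

F. W. Huffer and L. A. Shepp. On the probability of covering the circle by random arcs. *Journal of Applied Probability*, 24, 1987.

D. Hunter. An upper bound for the probability of a union. *Journal of Applied Probability*, 13, 1976.

N. H. Kuiper. Tests concerning random points on a circle. *Indagationes Mathematicae*, 22, 1960.

A. Müller and D. Stoyan. *Comparison Methods for Stochastic Models and Risks*. Wiley, 2002.

J. I. Naus. The distribution of the size of the maximum cluster of points on a line. *Journal of the American Statistical Association*, 60, 1965.

D. T. Nguyen, R. Pathak, A. N. Angelopoulos, S. Bates, and M. I. Jordan. Data-adaptive tradeoffs among multiple risks in distribution-free prediction. arXiv:2403.19605, 2024.

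J. W. Pitman. One-dimensional Brownian motion and the three-dimensional Bessel process. *Advances in Applied Probability*, 7, 1975.

D. Prinster, C. Fannjiang, J. W. Park, K. Cho, A. Liu, S. Saria, and S. Stanton. Conformal policy control. arXiv:2603.02196, 2026.

D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal*, 41, 1962.

A. H. Tchen. Inequalities for distributions with given marginals. *Annals of Probability*, 8, 1980.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

V. Vovk. Conditional validity of inductive conformal predictors. *Machine Learning*, 92, 2013.

S. S. Wilks. Determination of sample sizes for setting tolerance limits. *Annals of Mathematical Statistics*, 12, 1941.

Y. Wu and V. Rus. Safe but not certified: The calibration cost of a risk-controlled stopping policy. arXiv:2612.26192, 2026.

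## A PROOFS FOR SECTIONS 3 TO 5

A set function $g$ is *submodular* if $g(I\cup I')+g(I\cap I')\le g(I)+g(I')$ for all $I,I'$. Write $[i,l]=\{i,\dots,l\}$, which is empty if $i>l$.

**Lemma 7 (One instance).** *Let $X\subseteq[1,M]$ be random, with $r_j=\Pr(j\in X)$. Let $0\le b_1\le\dots\le b_M$ satisfy $b_M+r_M\le1$ and*

$$\Pr(j\in X,\ j+1\notin X)\le b_{j+1}-b_j\qquad(j<M).$$

*Put $X^\star=\{j:b_j<U\le b_j+r_j\}$, with $U$ uniform on $(0,1]$. Then $\mathbb Eg(X)\le\mathbb Eg(X^\star)$ for every submodular $g$.*

*Proof.* Since $r_j-r_{j+1}\le\Pr(j\in X,\ j+1\notin X)$, the numbers $a_j=b_j+r_j$ are non-decreasing and at most $1$. Thus $X^\star$ is the intersection of an initial and a final segment, so it is an interval.

Subtract a constant so that $g(\emptyset)=0$. For $i\le l$ define

$$h(i,l)=g([i,l])-g([i+1,l])-g([i,l-1])+g([i+1,l-1]).$$

Submodularity gives $h(i,l)\le0$ for $i<l$. Telescoping first in $i$ and then in $l$ gives $g([p,q])=\sum_{p\le i\le l\le q}h(i,l)$. Also, $g$ is subadditive on disjoint sets. Splitting any set $I$ into its maximal intervals therefore yields

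$$g(I)\le\sum_{i\le l}h(i,l)\,\mathbf 1\big[[i,l]\subseteq I\big],\tag{6}$$

with equality when $I$ is an interval.

If $i\in X$ but $[i,l]\not\subseteq X$, some $j\in[i,l-1]$ has $j\in X$ and $j+1\notin X$. Hence

$$\Pr([i,l]\subseteq X)\ge\big(r_i-(b_l-b_i)\big)^+=(a_i-b_l)^+=\Pr([i,l]\subseteq X^\star),$$

with equality for $i=l$. Take expectations in (6), using $h(i,l)\le0$ for $i<l$ and equality in (6) for $X^\star$. □

**Lemma 8 (A sample).** *In the setting of Lemma 7, let $W_j$ and $W_j^\star$ count how many of $m$ independent copies of $X$ and of $X^\star$ contain $j$. For any $c_1,\dots,c_M$,*

$$\Pr(\exists j:W_j\le c_j)\le\Pr(\exists j:W_j^\star\le c_j),$$

*and likewise with $\ge c_j$ in both events.*

*Proof.* Replace the copies of $X$ by copies of $X^\star$ one at a time. Condition on the other $m-1$ sets, whose counts are $w_j$, and consider the crossing indicator as a function of the remaining set $I$. If some $w_j+1\le c_j$, it is constant. Otherwise it equals $\mathbf 1[C\not\subseteq I]$, where $C=\{j:w_j\le c_j\}$. For upper crossings it is constant or of the form $\mathbf 1[C\cap I\ne\emptyset]$. All these functions are submodular, so by Lemma 7 no replacement lowers the probability. □

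**Reduction to finite grids.** Every $\Lambda\subseteq\mathbb R$ has a countable subset $\Lambda_0$ such that each other point of $\Lambda$ is a limit from the left of points in $\Lambda_0$. To obtain it, take a countable dense subset and add the countably many points isolated from the left. A left-continuous step function takes the same values on $\Lambda$ and $\Lambda_0$. Apply this to the level sets of $\lfloor c\rfloor$ or $\lceil c\rceil$, or to $\{R\ge\beta\}$ or $\{R>\beta\}$. The events in Theorems 1 and 2 are then increasing limits of their restrictions to finite grids, and in particular are measurable.

**Proof of Theorem 1.** On a grid $\lambda_1>\dots>\lambda_M$, take $X=\{j:L(\lambda_j)=1\}$, $r_j=R(\lambda_j)$ and $b_j=b(\lambda_j)$. The function $a=b+R$ is the expected number of downward jumps of $L$ in $[\lambda,\infty)$. Thus $a$ and $b$ are non-increasing, left-continuous and vanish at $+\infty$, and $a\le K+\Pr(E_1=1)\le1$. By (1), Lemma 8 applies and gives both inequalities.

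For attainment, draw $U$ and set

$$s_1=\sup\{\lambda:b(\lambda)\ge U\},\qquad s_2=\sup\{\lambda:a(\lambda)\ge U\},$$

with $\sup\emptyset=-\infty$. Then $s_1\le s_2<\infty$, and $b(\lambda)<U\le a(\lambda)$ holds exactly when $s_1<\lambda\le s_2$. Define a two-round trajectory as follows:

- If $s_1>-\infty$, use scores $(s_1,s_2)$ and errors $(0,1)$.
- If $s_1=-\infty<s_2$, use scores $(s_2,s_2)$ and errors $(1,1)$.
- If $s_2=-\infty$, use scores $(0,0)$ and errors $(0,0)$.

Its loss is $\mathbf 1[b(\lambda)<U\le a(\lambda)]$, so its risk is $R$ and its count process is $W^\star$. For $\lambda<\lambda'$ its right-to-wrong term is $\min\{R(\lambda'),\,b(\lambda)-b(\lambda')\}$, which lies between $B(\lambda,\lambda')$ and $b(\lambda)-b(\lambda')$. Summing over grids and taking suprema shows that its break profile is $b$. □

**Proof of Theorem 2.** *Upper bound.* Take a grid $\lambda_1>\dots>\lambda_M$ on which $R\ge\beta$. Suppose first that $b$ varies by at most $\min\{K,1-\beta\}$ on it. Let $G_j=\{L(\lambda_j)=1\}$. Adjoin an independent uniform to each instance, so that its probability space has no atoms. We can then choose, recursively, events $G_j'$ of probability exactly $\beta$ with

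$$G_1'\subseteq G_1,\qquad G_j'\cap G_{j+1}\subseteq G_{j+1}'\subseteq G_{j+1}.$$

This trimming creates no breaks, because $G_j'\setminus G_{j+1}'\subseteq G_j\setminus G_{j+1}$. The trimmed counts are at most $W(\lambda_j)$. Apply Lemma 8 to them with $r_j=\beta$, $b_j=b(\lambda_j)-b(\lambda_1)$ and $c_j=k$. Every resulting window occurs in (3), so the crossing probability is at most $\mathrm{Scan}(k;\beta,\min\{K,1-\beta\})$.

This covers every such grid when $K\le1-\beta$. Otherwise, split the grid by the value of $b$ into at most $\lceil K/(1-\beta)\rceil$ groups of this kind and use a union bound. This proves (4).

*Sharpness.* Take $\beta'\in(\beta,1)$ and $K'=\min\{K,1-\beta'\}$. Apply the two-round construction above to

$$b(\lambda)=\min\{K',(-\lambda)^+\},\qquad R(\lambda)=\beta'\,\mathbf 1[\lambda\le0].$$

The population has a non-increasing risk curve and break mass at most $K'$. Its unsafe thresholds correspond to the windows $(s,s+\beta']$ with $0\le s\le K'$. The probability in (5) is therefore $\mathrm{Scan}(k;\beta',K')$.

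Almost surely, a minimising window in (3) can be chosen to start at $0$ or at a sample point strictly below $K$. For $\beta'$ close enough to $\beta$, that start lies in $[0,K']$ and lengthening the window adds no point. Fatou's lemma gives $\liminf_{\beta'\downarrow\beta}\mathrm{Scan}(k;\beta',K')\ge\mathrm{Scan}(k;\beta,K)$. □

**Proof of Proposition 3.** (i) The $J$ points in $(K,\beta]$ lie in every window. Each of the $n$ points in $(0,K]\cup(\beta,\beta+K]$ either leaves or enters once as $s$ increases. In time order, these form $n$ independent fair signs.

If $d$ of them leave, their count is a walk from $d$ to $n-d$. Its minimum $Y$ can equal $y$ only if $y\le d\le n-y$. For each of those $n-2y+1$ values of $d$, reflection shows that $\binom ny$ walks reach $y$ and $\binom n{y-1}$ reach $y-1$. The formula follows from

$$\binom ny-\binom n{y-1}=\binom{n+1}y\frac{n+1-2y}{n+1}.$$

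(ii) For $K=0$ this is the central limit theorem, so let $K>0$. Given $(J,n)$, the variable $(n+1-2Y)/\sqrt{n+1}$ has the law of a normalised sum of $n+1$ fair signs, reweighted by $2x^2\mathbf 1[x>0]$. By the central limit theorem and bounded fourth moments, this law tends to $\chi_3$ as $n\to\infty$. The variable is thus asymptotically independent of $(J,n)$. Moreover $n/m\to2K$, and $J+n/2$ is an i.i.d. sum with mean $m\beta$ and variance $m(\beta(1-\beta)-K/2)$. Now use $W_{\min}=(J+n/2)-(n-2Y)/2$.

(iii) First let $K\le\beta$. For $0<\theta\le1$, extend the sum in (i) to $0\le y\le n+1$. The second moment of a sum of $n+1$ signs with mean $(1-\theta)/(1+\theta)$ then gives

$$\mathbb E[\theta^Y\mid J,n]\le\Big(\frac{1+\theta}2\Big)^n\Big(1+\theta+n\frac{(1-\theta)^2}{1+\theta}\Big).$$

Put $u=1-\beta+\beta\theta\ge1/2$. The multinomial generating function yields

$$\mathbb E\,\theta^{W_{\min}}\le u^m\Big(1+\theta+\frac{mK(1-\theta)^2}u\Big).$$

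Set $\theta=e^{-t}$. Since $\beta\le1/2$, the second derivative of $\log u$ is at most $\beta(1-\beta)$ for $t\ge0$. Hence $\log u\le-\beta t+\beta(1-\beta)t^2/2$. Markov's inequality at $t=z/\sqrt{m\beta(1-\beta)}$, with $1-\theta\le t$, gives

$$\mathrm{Scan}(k;\beta,K)\le(2+4z^2)e^{-z^2/2}.$$

For $K\le1-\beta$, split $[0,K]$ into at most $1+K/\beta$ intervals of length at most $\beta$. The bound applies to each by translation. For $K>1-\beta$, the total multiplier is at most $\lceil K/(1-\beta)\rceil/\beta\le4K/\beta$. □

**Proof of Theorem 4.** Assume $\beta_0>0$. Let $n_0$ be the least non-negative integer with $\Pr(N>n_0)\le\ell/m$. Modify the population by declaring every round correct on instances with $N>n_0$. Mark its quantities with $\circ$. Then

$$R^\circ\ge R-\ell/m,\qquad W^\circ\le W,\qquad N^\circ=N\,\mathbf 1[N\le n_0].$$

We show that $\hat K\ge K^\circ$ with probability at least $1-\delta$. This is trivial if $K^\circ=0$. Otherwise $n_0\ge1$, and minimality gives

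$$\Pr(N_{\max}<n_0)\le(1-\ell/m)^m\le\delta/2.$$

Also $\mathbb Ee^{-tN^\circ}\le\exp(-tK^\circ+t^2n_0K^\circ/2)$ for $t\ge0$. Since $N\ge N^\circ$, Chernoff's bound gives

$$\bar N\ge K^\circ-\sqrt{2n_0K^\circ\ell/m}$$

except with probability $\delta/2$. Outside both exceptional events, $\bar N\ge K^\circ-2\sqrt{vK^\circ}$, which implies $K^\circ\le\hat K$.

Let $k_0\ge-1$ be the largest integer with $\mathrm{Scan}(k_0;\beta_0,K^\circ)\le\gamma-\delta$. It is not random. If $\hat K\ge K^\circ$, an unsafe $\lambda\in\hat\Lambda$ has $R^\circ(\lambda)>\beta_0$ and $W^\circ(\lambda)\le k_0$. By Theorem 2, such a threshold exists with probability at most $\gamma-\delta$. So all of $\hat\Lambda$ is safe with probability at least $1-\gamma$.

A non-empty $\hat\Lambda$ is a finite union of left-open intervals. Its points exceed its infimum, which gives the automation claim. Along points of $\hat\Lambda$ decreasing to the infimum, each trajectory's loss eventually equals its loss under the deployed rule. Bounded convergence gives the risk claim. □

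We record for later use that $N_{\max}\le m\bar N$, and so

$$\hat K\le2\bar N+4v\le2(1+\ell)\bar N.\tag{7}$$

**Proof of Theorem 5.** (i) Put $x=\sqrt{2H}$. Since $H\ge\log4$, we have $x>1.66$ and $\ell=\log(4/\gamma)\le2H$.

We first check that $\beta_0\ge\beta/2$. This is clear if $m\beta\ge2\ell$. Otherwise the hypothesis gives $\beta_0\ge\sqrt{H\beta/m}\ge\beta\sqrt{H/(2\ell)}\ge\beta/2$.

Let $R(\lambda)\le r$. By the Markov and Cantelli inequalities, with probability at least $0.8$ both

$$\bar N\le10K\qquad\text{and}\qquad W(\lambda)\le mr+3\sqrt{m\beta(1-\beta)}.$$

On this event (7) gives $1+\hat K/\beta_0\le40(1+x^2)(1+K/\beta)$. The hypothesis gives $W(\lambda)\le m\beta_0-(x+4)\sqrt{m\beta_0(1-\beta_0)}$. By Proposition 3(iii),

$$\mathrm{Scan}(W(\lambda);\beta_0,\hat K)\le\gamma\cdot320(1+x^2)\big(1+2(x+4)^2\big)e^{-4x-8}.$$

The factor multiplying $\gamma$ is decreasing in $x$ and is below $0.04$ at $x=1.66$. Hence $\lambda\in\hat\Lambda$. By Theorem 4, the success probability is at least $0.8-\gamma>1/2$.

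(ii) Let $M=\max\{1,\lceil K/\beta\rceil\}\ge(1+K/\beta)/2$. Choose $\beta'\in(\beta,1)$ with $(M-1)\beta'\le K$. Use $M$ rounds with scores $S_t=t$, so that a threshold rule acts at one fixed round or never. Under $P_0$ the errors are independent Bernoulli$(\beta')$. Under $P_j$, round $j$ instead has error probability $r$. All these populations have break mass at most $(M-1)\beta'\le K$.

Let $G_j$ be the event that the procedure selects round $j$. These events are disjoint, so validity under $P_0$ gives some $j$ with $P_0(G_j)\le\gamma/M\le2e^{-H}$. Reaching $r$ requires $P_j(G_j)\ge1/2$.

Let $\mu$ and $\sigma^2$ be the mean and variance, under $P_j$, of the sample log-likelihood ratio of $P_j$ to $P_0$. By Cantelli's inequality this log-likelihood ratio exceeds $\mu+2\sigma$ with probability at most $1/5$. A change of measure gives

$$2e^{-H}\ge P_0(G_j)\ge\tfrac3{10}e^{-\mu-2\sigma},$$

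so $\mu+2\sigma\ge H-2$. As $\beta'\downarrow\beta$, with $y=(\beta-r)\sqrt{m/(r(1-r))}$,

$$\mu\to m\int_r^\beta\frac{p-r}{p(1-p)}\,dp\le\frac{y^2}2,\qquad\sigma\to\sqrt{mr(1-r)}\int_r^\beta\frac{dp}{p(1-p)}\le y.$$

Therefore $(y+2)^2\ge2H$. □

**Proof of Theorem 6.** Write $\mathcal N_{\mathbb Z}(\mu,w)$ for a normal law of mean $\mu$ and variance $w$, rounded to the nearest integer. We use two total variation bounds with an absolute constant $C$:

$$d_{\rm TV}\big(\mathrm{Bin}(n,x),\ \mathcal N_{\mathbb Z}(nx,nx(1-x))\big)\le\frac C{\sqrt{nx(1-x)}},\tag{8}$$

$$d_{\rm TV}\big(\mathcal N_{\mathbb Z}(\mu,w),\ \mathcal N_{\mathbb Z}(\mu,w')\big)\le C\,|w/w'-1|.\tag{9}$$

The first is in Chen et al. (2011, Chapter 7). The second follows from Pinsker's inequality for the unrounded laws. Implied constants below depend only on $\beta$.

*Construction.* Use $M=\lfloor m^{1/5}\rfloor$ rounds with $S_t=t$. A curve-based procedure then sees only the error counts $W_1,\dots,W_M$. Put

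$$p=m^{-1/4},\qquad\varepsilon=(\log m)^{1/4}m^{-1/2}.$$

Define $q$ by $q+(1-q)p=\beta+\varepsilon$, and let $s=\sqrt{\beta(1-\beta)/m}\,/(1-q)$. Draw independent standard normals $\xi_1,\dots,\xi_M$, and let $p_t$ be $p+s\xi_t$ clipped to $[p/2,2p]$. Since $p/s$ is of order $m^{1/4}$, clipping has probability smaller than any power of $m$.

In the population $P_\xi$, an instance is wrong at every round with probability $q$. Otherwise its errors are independent Bernoulli$(p_t)$. The break mass is at most $2Mp\le2m^{-1/20}$, which gives (a).

Without clipping, acting at round $t$ has automation $1$ and risk $\beta+\varepsilon+\xi_t\sqrt{\beta(1-\beta)/m}$. In probability, $\min_t\xi_t/\sqrt{\log m}\to-\sqrt{2/5}$. Since $2/5>1/3$, property (b) holds with probability $1-o(1)$ over $\xi$.

*The curve imitates an unsafe population.* Let $J\sim\mathrm{Bin}(m,q)$ count calibration instances of the first kind. It is independent of $\xi$. Put $n=m-J$ and $\rho=(J+np)/m$. With probability $1-o(1)$ we have $|J/m-q|<\varepsilon$. Condition on any such $J$. Then

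$$\beta<\rho<\beta+2\varepsilon,\qquad n=m(1-q)(1+O(p)).$$

After averaging over $\xi$, the counts $W_t$ are i.i.d., each distributed as $J+\mathrm{Bin}(n,p_t)$.

For unclipped $\xi_t$, bounds (8) and (9) put the conditional law of $W_t$ within $O(m^{-3/8}+p|\xi_t|)$ of $\mathcal N_{\mathbb Z}(m\rho+ns\xi_t,\ np(1-p))$. Averaging over $\xi_t$ puts it within $O(p)$ of

$$\mathcal N_{\mathbb Z}\big(m\rho,\ n^2s^2+np(1-p)\big).$$

This variance is $m\rho(1-\rho)(1+O(p))$. Applying (9) and (8) again, the law of $W_t$ is within $O(p)$ of $\mathrm{Bin}(m,\rho)$. The whole vector is therefore within $O(Mp)=o(1)$ of its law under the population whose errors are independent Bernoulli$(\rho)$.

In that population every rule that acts is unsafe, so a valid procedure returns one with probability at most $\gamma$. Averaged over $\xi$, it thus returns an acting rule under $P_\xi$ with probability at most $\gamma+o(1)$. Because (b) has probability $1-o(1)$, some value of $\xi$ satisfies both (b) and (c). Take this population as $P_m$.

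*The scan test succeeds.* By (a) and (7), $\hat K\to0$ in probability. At the threshold in (b), $(m\beta_0-W(\lambda))/\sqrt m\to\infty$ in probability. Proposition 3(iii) shows that this threshold is certified with probability $1-o(1)$. Theorem 4 gives (d). □

## B EXTENDED RELATED WORK

Theorem 1 plays the role for binary loss paths that Slepian's (1962) inequality plays for Gaussian processes. Huffer & Shepp (1987) proved a related extremal result: among random arcs of given total length, equal arcs are least likely to cover a circle. Expanding a supermodular function in mixed differences is classical (Tchen, 1980), as is comparing sums one summand at a time (Müller & Stoyan, 2002). The reflection argument in Proposition 3 follows Naus (1965), and the $\chi_3$ law is that of Pitman (1975). We claim no novelty for evaluating scan statistics.

Measuring multiplicity by the length of a path of tests is an old idea (Hunter, 1976; Efron, 1997). Upper bounds of logarithmic order in the number of oscillations follow from pseudo-dimension arguments (Balcan et al., 2021) or from bracketing (van der Vaart & Wellner, 1996). Those methods do not identify the least favourable population or its finite-sample law, which are the content of Theorems 1 and 2.
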